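# Growth Laws for a QCQP Formulation of the Unicycle Traveling Salesman Problem With Random Waypoints

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Sun, Kingry, and Dai formulate the traveling salesman problem for a unicycle as a quadratically constrained quadratic program (QCQP) in which every leg has $m$ segments and its own time step. This article determines how the optimal value depends on $m$ for $n$ independent uniform waypoints, a free starting point, and no obstacles. In an annulus whose inner radius exceeds the turning radius, the value is, with high probability, of order $m^{1/4}n^{3/4}$ for $m\le n^{1/5}$, of order $n^{4/5}$ for $n^{1/5}\le m\le n^{3/4}$, and of order $n^{4/5}(\log n)^{1/5}$ for $m\ge n^{6/5}$. The last order also holds for curvature-constrained paths that reach the waypoints at equally spaced times. In a convex polygon, the value is of order $n$ once $m$ exceeds a constant. The continuous problem has solutions of length $O(n^{2/3})$. In these settings the formulation therefore loses a power of $n$, and in the annulus the loss grows as the mesh is refined. Changing the constraint at the waypoints restores the bound $O(n^{2/3})$ for sufficiently large $m$.**

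*Index Terms*—**Dubins vehicle, discretization, Lipschitz percolation, quadratically constrained quadratic programming, random matching, stochastic traveling salesman problem.**

## I. Introduction

A vehicle with a bounded turning rate that must visit many waypoints has to choose both an order and a path. Sun, Kingry, and Dai [1] combine the two choices in one QCQP. They divide each leg, meaning the path between consecutive waypoints, into $m$ equal segments, and they impose the turning limit through second differences of the nodes. Because every leg has its own time step, they regard this scheme as giving up no freedom.

The question studied here is how long the best tour of this program is, and whether a finer mesh brings it closer to the true optimum.

The answer depends on the second difference centered at a waypoint, which involves segments of two different legs. Bounding it limits the change of segment length as well as the change of heading. With unit turning radius, a leg of length $L$ can only be followed by a leg whose length is within $L^2/m$ of $L$. Refinement thus pushes the vehicle toward equally spaced visiting times.

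For small $L$, the next waypoint must lie in a region of width about $L^2$ and depth about $L^3+L^2/m$. This suggests that legs must be long enough for such a region to have area $1/n$. The main difficulty is to construct, at that scale, a single tour that uses every waypoint exactly once.

### A. Related Work

The Euclidean tour through $n$ random points has length of order $n^{1/2}$ [2]. For the vehicle of Dubins [3], the order is $n^{2/3}$. Enright and Frazzoli [4] proved the lower bound in expectation, and Savla, Frazzoli, and Bullo [5] proved the upper bound.

Adler, Gal, and Karaman [6] review and sharpen the general theory, in which the exponent is determined by the volume of the set reachable *within* a short time. The vehicle in these works may travel any distance without meeting a waypoint. In the present problem it must meet a new waypoint on schedule, so their constructions do not apply.

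Eriksson-Bique, Kirkpatrick, and Polishchuk [7] recover Dubins paths as limits of a different polygonal model. Paths of prescribed length are characterized for a single leg in [8] and [9]. We know of no earlier growth law for the program of [1], or for Dubins tours with equal legs.

Several tools below are borrowed.

- Serving leftover points on successively coarser tilings is the idea of [5].
- Matching random points to a grid by dyadic decompositions and Hall's theorem goes back to Ajtai, Komlós, and Tusnády [10] and to Leighton and Shor [11]. A planar grid of parallel squares needs order $(\log n)^{3/2}$ points per square [11]. Our cells have several orientations, and order $\log n$ points suffice.
- The union bound over cuts follows Karger [12].
- The method for avoiding depleted cells adapts the Lipschitz percolation argument of Dirr *et al.* [13].
- First-moment lower bounds for paths through random points are standard; see [14].

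### B. Contribution

Theorems IV.3 and IV.4 give the following orders for the optimal value, with matching upper and lower bounds. They hold with high probability for uniform waypoints, a free starting point, and no obstacles. The inner radius of the annulus must exceed the turning radius, and $m=\infty$ denotes the continuous problem with equal legs.

| Region | Segments per leg | Order of the optimal value |
|---|---|---|
| Annulus | $1\le m\le n^{1/5}$ | $m^{1/4}n^{3/4}$ |
| Annulus | $n^{1/5}\le m\le n^{3/4}$ | $n^{4/5}$ |
| Annulus | $n^{6/5}\le m\le\infty$ | $n^{4/5}(\log n)^{1/5}$ |
| Convex polygon | $m_0\le m\le\infty$, with $m_0$ depending on the polygon | $n$ |

For $n^{3/4}<m<n^{6/5}$ in the annulus, our bounds differ by a factor $(\log n)^{1/5}$. Unlike the usual Dubins problem, this problem has an exponent that depends on the shape of the region.

Section II states the model and converts smooth curves into feasible solutions. Section III constructs the tours. Section IV proves the lower bounds and the theorems.

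### C. Preliminaries

The speed and the turning radius are both $1$. A curve has *curvature at most* $\kappa$ if its unit tangent is $\kappa$-Lipschitz in arc length. The waypoints are independent and uniform in a fixed region $\Omega$, and $m$ may depend on $n$.

Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $n$ or $m$. An event holds w.h.p. if its probability tends to $1$. With $1/\infty=0$, define

$$\eta(L)=L^3+L^2/m,\qquad \ell=\min\{(m/n)^{1/4},\,n^{-1/5}\}.$$

Then $1\le n\ell^2\eta(\ell)\le2$.

We use Hall's theorem and the Chernoff bounds. We also use *Poissonization*: the probability of an event is at most $O(\sqrt n)$ times its probability for a uniform Poisson process with $n$ expected points.

## II. Problem Formulation and Conversion

### A. The Discretized Traveling Salesman Problem

For finite $m$, an *$m$-tour* is a polygonal path that visits the waypoints in some order $p_1,\dots,p_n$. The leg from $p_q$ to $p_{q+1}$ consists of $m$ edges of a common length $L_q/m$. All consecutive edge vectors satisfy

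$$|e_{h+1}-e_h|\le|e_h|^2. \tag{2.1}$$

An *$\infty$-tour* is a curve of curvature at most $1$ through the waypoints whose leg lengths $L_q$ are all equal. In both cases, $T_{n,m}$ denotes the infimum of $\sum_qL_q$.

For finite $m$, this is the program [1, (2.13)], with constraints [1, (2.6), (2.10), (2.12)], when there are no obstacles and the vehicle starts at its first waypoint. Obstacles or a prescribed start can only increase the value, so all our lower bounds apply to them as well.

*Lemma II.1:* Let $d_q=p_{q+1}-p_q$. Every $m$-tour satisfies

$$|L_{q+1}-L_q|\le L_q^2/m,\qquad L_q-L_q^3/2\le|d_q|\le L_q. \tag{2.2}$$

If $L_q\le1/3$, then also

$$|d_{q+1}-d_q|\le2L_q^2,\qquad \big||d_{q+1}|-|d_q|\big|\le2\eta(L_q). \tag{2.3}$$

*Proof:* Let $m$ be finite. The first bound follows from (2.1) at $p_{q+1}$. Unit directions within leg $q$ differ by at most $L_q$, so their inner products are at least $1-L_q^2/2$. This proves the chord bound.

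The vector $d_{q+1}-d_q$ is the sum of $e_{h+m}-e_h$ over the edges of leg $q$. By (2.1), its norm is at most $\max(L_q,L_{q+1})^2\le2L_q^2$. The last bound follows from (2.2). For $m=\infty$, replace the sums by integrals. ■

### B. Conversion of Reference Curves Into Tours

*Lemma II.2:* For each $\kappa<1$ there is $\varepsilon>0$ with the following property. Let $m$ be finite, and let a curve of curvature at most $\kappa$ visit the waypoints with leg lengths satisfying $\Lambda_k\le\varepsilon m$ and $|\Lambda_{k+1}-\Lambda_k|\le\varepsilon\Lambda_k^2/m$. Then an $m$-tour can be inscribed in the curve.

*Proof:* For $\sigma\le1$, the chord of an arc of length $\sigma$ increases strictly with $\sigma$ and lies in $[\sigma-\sigma^3/2,\sigma]$. Put $D=\Lambda_k/m$, and march along leg $k$ with $m$ equal chords, extending the curve if necessary. Chords of length $D$ reach at least the end of the leg, and chords of length $D-D^3$ do not pass it. An intermediate length ends exactly there.

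Let $\sigma,\sigma'$ be consecutive arcs of the resulting subdivision, the first in leg $k$. Both equal $D+O(\varepsilon D^2)$. Expansion at their common node gives

$$|e_{h+1}-e_h|\le|\sigma-\sigma'|+\tfrac\kappa2(\sigma^2+\sigma'^2)\le(\kappa+O(\varepsilon))|e_h|^2 .$$

This implies (2.1) for small $\varepsilon$. ■

The next lemma shows that the tolerances in (2.3) are available, up to constant factors.

*Lemma II.3:* For each $\kappa<1$ there is $\varepsilon>0$ with the following property, for all $1\le m\le\infty$. Let $\Gamma$ be a unit-speed curve of curvature at most $\kappa$. Let $p_k=\Gamma(s_k)+o_k$, where $o_k$ is normal to $\Gamma$ at $s_k$. Suppose that numbers $L_1,\dots,L_n\in(0,\varepsilon]$ satisfy

$$|L_{k+1}-L_k|\le\varepsilon L_k^2/m,\qquad |s_{k+1}-s_k-L_k|\le\varepsilon\eta(L_k),\qquad |o_k|\le\varepsilon L_k^2 .$$

Then there is an $m$-tour through $p_1,\dots,p_n$ of length at most $2\sum_kL_k$.

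*Proof:* Put $g_k=s_{k+1}-s_k$. Change each $L_k$ by at most $\varepsilon L_k^2/m$ to obtain $L_k'$ with $g_k=L_k'+O(\varepsilon L_k^3)$.

Fix a leg, and write $g=g_k$ and $x=(s-s_k)/g$. Let $\mathbf t,\mathbf n$ be the tangent and normal of $\Gamma$. Put $\chi(x)=3x^2-2x^3$ and $\psi(x)=x^2(1-x)^2$. Replace this part of $\Gamma$ by $\Gamma+f$, where

$$f=(1-\chi(x))\,o_k+\chi(x)\,o_{k+1}+\beta g^2\psi(x)\,\mathbf n(s_k).$$

The new arc joins $p_k$ to $p_{k+1}$ and has the same end tangents as the old one. Its curvature is at most $\kappa+O(\varepsilon+|\beta|)$. For a small fixed $\beta_0$ and small $\varepsilon$, this is at most $(1+\kappa)/2$ whenever $|\beta|\le\beta_0$.

To compute its length, use

$$|\mathbf t+f'|=1+\langle\mathbf t,f'\rangle+\tfrac12\langle\mathbf n,f'\rangle^2+O(|f'|^3)$$

and integrate the linear term by parts. The boundary terms vanish because the offsets are normal. The length is

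$$g+g^3\big(\beta b_k+c_0\beta^2+O(\varepsilon)\big),\qquad c_0=\tfrac12\int_0^1\psi'^2,$$

where $b_k$ does not depend on $\beta$.

Put $\alpha=c_0\beta_0^2/2$. The bracket is $O(\varepsilon)$ at $\beta=0$, and is at least $2\alpha-O(\varepsilon)$ at one of $\pm\beta_0$. Hence some $\beta$ gives exactly the length $\Lambda_k=L_k'+\alpha L_k'^3$.

These lengths satisfy $|\Lambda_{k+1}-\Lambda_k|=O(\varepsilon\Lambda_k^2/m)$. For $m=\infty$ they are all equal. For finite $m$, apply Lemma II.2. ■

*Corollary II.4:* Let $1<a<b$. There is $\varepsilon>0$ such that the conclusion of Lemma II.3 holds whenever the $p_k$ have polar coordinates $(r_k,\varphi_k)\in[a,b]\times\mathbb R$, and numbers $L_k\in(0,\varepsilon]$ satisfy

$$|L_{k+1}-L_k|\le\varepsilon L_k^2/m,\quad |r_k(\varphi_{k+1}-\varphi_k)-L_k|\le\varepsilon\eta(L_k),\quad |r_{k+1}-r_k|\le\varepsilon L_k^2 .$$

*Proof:* On each leg, interpolate the radius as a function of the angle by means of $\chi$. The curvature is at most $1/a+O(\varepsilon)$, and the leg has length $r_k(\varphi_{k+1}-\varphi_k)+O(\varepsilon L_k^3)$. Apply Lemma II.3 with $o_k=0$. ■

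## III. Tour Construction: Framework and Procedures

Throughout this section, $\Omega=\{a\le r\le b\}$ with $1<a<b$. A *grid* with $Q$ columns and $R$ rows is given by the coordinates

$$u=\frac{Q\varphi}{2\pi}\in\mathbb R/Q\mathbb Z,\qquad v=R\,\frac{r^2-a^2}{b^2-a^2}\in[0,R].$$

The waypoints are uniform on this cylinder. Its unit squares are called *cells*. Row $j$ is $\{j-1\le v<j\}$, and its *middle circle* is $v=j-\frac12$. For a set $U$, let $|U|$ be its area in these coordinates and $N(U)$ its number of waypoints.

For positive integers $A,Q'$ with $g=\gcd(A,Q')$, the numbers

$$kA+\lfloor kg/Q'\rfloor,\qquad 0\le k<Q', \tag{3.4}$$

run through all residues modulo $Q'$, one coset of the multiples of $g$ at a time. Their increments are $A$ or $A+1$. Consequently, $Q'$ equally spaced points on a middle circle can each be visited once, using arcs of length $L+O(1/Q')$. We call this a *flat round*. The nominal visiting positions are called *marks*.

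### A. Tours With Equal Legs

We construct a deterministic curve with $n$ almost equally spaced marks, and then match the waypoints to the marks.

Fix a large constant $K$, and then a large constant $C_0$. Choose $J$ so that

$$Q=8^J,\qquad R=4^J,\qquad \mu=\frac n{QR}\in[C_0\log n,\,32C_0\log n].$$

Put $L=K2^{-J}$. The curve runs counterclockwise and is specified by its coordinate $v$ as a function of *time*, meaning arc length divided by $L$.

We keep $|\dot v|\le\sqrt R$ and $|\ddot v|\le4$. The arc-length derivatives of the radius then satisfy $r'=O(1/K)$ and $r''=O(1/K^2)$. The signed curvature is

$$\frac{\sqrt{1-r'^2}}r-\frac{r''}{\sqrt{1-r'^2}},$$

whose absolute value is at most $(1+1/a)/2<1$ for large $K$.

**Excursions.** Let $H$ be a power of two with $2^{10}\le H\le R/4$. By Bertrand's postulate, there is an odd prime $P\in[\sqrt H/8,\sqrt H/4]$. Put $W=P-1$.

For $l=0,\dots,W-1$, define an *excursion* that starts with $\dot v=0$ on the middle circle of its base row $H/2+lP$. It has $\ddot v=2$ for time $W/2$, cruises with $\dot v=W$ for time $\lceil2H/W\rceil$, and has $\ddot v=-2$ for time $W/2$. It then reverses this radial motion and returns to its base row. We also use the mirror images under $v\mapsto R-v$.

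At integer times an excursion is on a middle circle. These positions, excluding the final one, are its marks. The unreflected excursions for $H$ stay in rows $H/2,\dots,3H$, and each cruises across all of $(H,2H]$.

The squares $k^2$, for $0\le k\le W/2$, are distinct modulo $P$. The base rows are congruent modulo $P$ and represent every residue modulo $W$ once. Hence each of the six phases, taken over all $l$, puts at most one mark in any row. The outward cruise puts exactly one in each row of $(H,2H]$.

A row lies in $[H/2,3H]$ for at most three values of $H$. Counting mirror images, we obtain two properties.

1. Row $j$ contains $\Delta_j\le36$ excursion marks.
2. If the depth $D_j=\min(j,R+1-j)$ exceeds $2^{10}$, one of these marks has $|\dot v|\ge c\sqrt{D_j}$.

**The curve.** A *tilted round* performs one excursion $Q$ times. Between repetitions, insert an arc of the base circle spanning at most two columns. By (3.4), the arcs can be chosen so that each mark of the excursion is repeated at $Q$ equally spaced positions of its row.

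Put $t=\lfloor\mu/144\rfloor$ and $n_j=\lfloor jn/R\rfloor-\lfloor(j-1)n/R\rfloor$. For $j=1,\dots,R$, do the following.

- Perform $t$ tilted rounds of each excursion based in row $j$.
- Perform a flat round in row $j$ with $n_j-t\Delta_jQ\ge Q$ marks.
- If $j<R$, use the leg after its last mark to move to the next middle circle.

The resulting curve $\Gamma$ has exactly $n$ marks, at arc-length spacings $L+O(1/Q)$. Extend it slightly at both ends.

**Admissible waypoints.** A flat mark *accepts* every waypoint in its own cell or in a cell sharing a side with it. A tilted mark at $(u_0,j-\frac12)$ accepts every waypoint in the *tilted cell*

$$\{(u,v)\in\text{row }j:\ \lfloor u_0\rfloor\le u+w(v-j+\tfrac12)<\lfloor u_0\rfloor+1\}.$$

Here $w$ is chosen so that $du=-w\,dv$ is the normal direction of $\Gamma$ at the mark:

$$w=\frac{Q\,r'\,(dr/dv)}{2\pi r\sqrt{1-r'^2}},\qquad |w|\asymp\frac{|\dot v|}K .$$

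Each excursion mark produces $Q$ tilted cells of unit area. They tile its row, and each carries $t$ marks of $\Gamma$. Let $\mathcal C$ be the indexed family of all these tilted cells.

For a union $U$ of ordinary cells, let $|\partial U|$ be the number of sides separating a cell in $U$ from a cell outside it. Define

$$\operatorname{cap}(U)=|\partial U|+\sum_{S\in\mathcal C}\min(|S\cap U|,|S\setminus U|).$$

*Lemma III.1:* For each $\delta>0$ and sufficiently large $C_0$, w.h.p. every union of cells satisfies

$$\big|N(U)-\mu|U|\big|\le\delta\mu\operatorname{cap}(U).$$

*Proof:* Let $f=1_U$. For $0\le i\le J$, partition the cylinder into nested boxes of $4^i$ rows and $8^i$ columns. Write $f_B$ for the average of $f$ on a box $B$. We first prove

$$\sum_{B\text{ of level }i}\int_B|f-f_B|\le C4^i\operatorname{cap}(U). \tag{3.5}$$

For bounded $i$ this is immediate, since a box on which $f$ is not constant contains a side counted in $|\partial U|$.

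Let $f_j(u)$ be the restriction of $f$ to row $j$. Let $\operatorname{cap}_j$ be the contribution of the tilted cells in that row to $\operatorname{cap}(U)$. Suppose the row has a tiling with $|w|\ge4$.

Each tile $S$ has vertical thickness $1/|w|$ over an interval $I_S$ of length $|w|-1$, and these intervals are unit translates of one another. If $z_S$ is the majority value of $f$ on $S$, then

$$\int_{I_S}|f_j-z_S|\le|w|\min(|S\cap U|,|S\setminus U|).$$

For $|s|\le|w|/4$, every pair $u,u+s$ lies in at least $|w|/4$ of the intervals. Therefore

$$\int|f_j(u+s)-f_j(u)|\,du\le8\operatorname{cap}_j. \tag{3.6}$$

The middle half of the rows of a level-$i$ box have depth at least $4^{i-1}$. For large $i$, each of them has a tiling with $|w|\ge c2^i\ge4$. Splitting a shift into short shifts shows that, in these rows, the integral in (3.6) is at most $C4^i\operatorname{cap}_j$ for all $|s|\le8^i$.

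Now use $\int_B|f-f_B|\le|B|^{-1}\int_B\int_B|f(x)-f(y)|$. Join $x$ to $y$ by moving vertically to one of these middle rows, then horizontally, then vertically, and average over the choice of row. Summed over all boxes, the vertical parts contribute at most $2\cdot4^i|\partial U|$. The horizontal parts contribute at most

$$\frac2{8^i}\sum_{j\text{ middle}}\int_{|s|\le8^i}\int|f_j(u+s)-f_j(u)|\,du\,ds\le C4^i\sum_j\operatorname{cap}_j .$$

This proves (3.5).

Put $\xi(B)=N(B)-\mu|B|$. For any $\delta'>0$ and large $C_0$, the Chernoff bound gives $|\xi(B)|\le\delta'\mu\sqrt{|B|}$ for all the $O(n)$ boxes, w.h.p. Also, $\xi$ vanishes on the whole cylinder. With $\hat B$ denoting the parent of $B$, telescoping and (3.5) give

$$|\xi(U)|=\Big|\sum_{i<J}\ \sum_{B\text{ of level }i}(f_B-f_{\hat B})\,\xi(B)\Big|\le C\delta'\mu\operatorname{cap}(U)\sum_{i\ge0}\frac{4^i}{32^{i/2}} .$$

The series converges, so a small $\delta'$ suffices. ■

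*Lemma III.2:* For large $C_0$, w.h.p. the marks can be matched bijectively to waypoints that they accept.

*Proof:* We verify Hall's condition. Given a nonempty set $\mathcal M$ of marks, let $U$ be the union of the cells containing its flat marks. Let $\mathcal A\subseteq\mathcal C$ consist of the cells of its tilted marks. If $U$ is the whole cylinder, there is nothing to prove. Otherwise put

$$x=\sum_{S\in\mathcal A}|S\setminus U|,\qquad y=\sum_{S\notin\mathcal A}|S\cap U|,\qquad k=|\partial U|+x+y .$$

Then $k\ge\max(1,\operatorname{cap}(U))$.

Let $U_j$ be the part of $U$ in row $j$. Since flat marks are equally spaced, $U$ contains at most $\sum_j|U_j|(n_j/Q-t\Delta_j)+|\partial U|$ of them. The partial sums of $n_j-n/R$ lie in $(-1,0]$, and the full sum is zero. By summation by parts, replacing $n_j/Q$ by $\mu$ costs at most another $|\partial U|$.

Moreover, $\sum_j\Delta_j|U_j|=\sum_{S\in\mathcal C}|S\cap U|$. Adding at most $t|\mathcal A|$ tilted marks, we obtain

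$$|\mathcal M|\le\mu|U|+2|\partial U|+tx-ty. \tag{3.7}$$

Let $Z$ be the part outside $U$ of the union of the cells adjacent to $U$ and the members of $\mathcal A$. Every waypoint in $U\cup Z$ is accepted by some mark of $\mathcal M$, and

$$\max(|\partial U|/4,\ x/36)\le|Z|\le k.$$

In particular, $\mu|Z|\ge\mu|\partial U|/8+2tx$.

There are at most $2n^{3k'}$ pairs $(U,\mathcal A)$ with $\lceil k\rceil=k'$. Indeed, the boundary determines $U$ up to complement, and $\mathcal A$ differs from $\{S:|S\cap U|>\frac12\}$ in at most $2k'$ members.

Take $\delta=1/400$. For each pair, the event $N(Z)<\mu|Z|-\delta\mu k$ has probability at most $e^{-\delta^2\mu k/2}\le n^{-5k'}$. Thus w.h.p. it occurs for no pair. Lemma III.1 and (3.7) now give

$$N(U)+N(Z)-|\mathcal M|\ge(\mu/8-2)|\partial U|+t(x+y)-2\delta\mu k\ge0 .$$

This is Hall's condition. ■

*Proposition III.3:* W.h.p., $T_{n,m}\le Cn^{4/5}(\log n)^{1/5}$ for all $1\le m\le\infty$.

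*Proof:* Use the matching of Lemma III.2. An accepted waypoint $p$ is at distance $O(1/R)$ from its mark. By the choice of $w$, its displacement along the tangent is $O(1/Q+1/R^2)=O(1/Q)$.

Near the mark, the function $\langle p-\Gamma(s),\mathbf t(s)\rangle$ has derivative $-1+o(1)$. Hence $p$ has a normal projection onto $\Gamma$ within arc length $O(1/Q)$ of the mark.

Since $1/Q=L^3/K^3$ and $1/R=L^2/K^2$, Lemma II.3 applies with $L_k=L$ when $K$ is large. The tour has length at most $2nL=2Kn(\mu/n)^{1/5}$. ■

### B. Tours With Slowly Increasing Legs

Now let $m\le n^{3/4}$. To remove the logarithm, we sweep the annulus repeatedly and double the leg length during each sweep. The first sweep has only a constant number of waypoints per cell on average, so the itinerary must be shifted around depleted cells.

**Parameters.** Let $\varepsilon$ be the constant of Corollary II.4. Put

$$\theta=\tfrac49,\qquad \beta_k=\min\{1/M,\ 3\cdot4^{-2k/3}\}.$$

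Since $4^{-2/3}<\theta$, we can choose $M$, with $M+1$ a power of two, such that

$$\sum_{k\ge0}\theta^{-k}\beta_k\le\theta/4. \tag{3.8}$$

Next fix a large constant $\mu_*$, and then a large constant $K$. Choose powers of two $R_0\in[\ell^{-2},2\ell^{-2}]$ and $Q_0$ such that $\mu_0=n/(Q_0R_0)\in[\mu_*,2\mu_*]$.

Level $i$ uses the grid and parameters

$$Q_i=4^{-i}Q_0,\quad R_i=4^{-i}R_0,\quad \mu_i=16^i\mu_0,\quad \ell_i=K2^i\ell,\quad \delta_i=2\pi/Q_i .$$

The last level $I$ is the largest index with $\ell_{I+1}\le\varepsilon$. With constants independent of $K$,

$$1/R_i=O(\ell_i^2/K^2),\qquad \delta_i=O(\eta(\ell_i)/K^2),\qquad Q_I,R_I\ge cK^2. \tag{3.9}$$

Because $\log_2(9/4)<1.17$, we have $n\theta^I\ge cn\ell^{1.17}$. Considering $m\le n^{1/5}$ and $n^{1/5}<m\le n^{3/4}$ separately gives, for large $n$,

$$n\theta^I\ge n^{0.7},\qquad m=o(n\theta^I). \tag{3.10}$$

Put $\rho_0=1$. Let $t_i$ be the largest integer for which

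$$\alpha_i=\frac{Mt_i}{(M+1)\mu_i}\qquad\text{satisfies}\qquad\rho_{i+1}:=\rho_i-\alpha_i\ge\theta^{i+1}.$$

Since $1/\mu_i\le\theta^{i+1}$, we have $\theta^i\le\rho_i\le2\theta^i$ and $\theta^i/9\le\alpha_i\le2\theta^i$. Level $i$ will serve exactly $\alpha_in$ waypoints.

Over these visits, let the nominal length $L_k$ increase linearly from $\ell_i$ to $\ell_{i+1}$. The increment is $\ell_i/(\alpha_in)$. Since $\theta^i\ell_i$ decreases with $i$ and $\ell_I\ge\varepsilon/4$, (3.10) shows that the increment is at most $\varepsilon L_k^2/m$.

**Itinerary.** In each row of level $i$, place a *site* at every $(M+1)$st column boundary. Index the sites by $x$ modulo $Q_i'=Q_i/(M+1)$.

Choose an odd $A$ such that an advance of $A$ sites along the middle circle is within $O(\delta_i)$ of the first nominal length in that row. Since $Q_i'$ is a power of two, $x\mapsto x+A$ is a single cycle. Follow it until each site has been visited $Mt_i$ times.

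Then pass to the site of the next row whose angular advance best matches $L_k$. Call this transition a *link*. Successive levels sweep the rows in opposite directions and are linked in the same way.

**Offsets.** A level-$i$ cell is *bad* if it has fewer than $\mu_i(1-\theta^{i+1}/2)$ waypoints. In both the binomial and the Poisson model, this has probability at most

$$\exp(-\mu_i\theta^{2i+2}/8)\le\exp(-3^i\mu_0/41). \tag{3.11}$$

For a site $x$ of level $i$, write $\delta(x)=\delta_i$. If $h\ge0$ is a multiple of $\delta(x)$, the *window* $(x,h)$ consists of the $M$ consecutive cells in its row that start at angle $h$ beyond $x$. A window is bad if it contains a bad cell.

*Lemma III.4:* For large $\mu_*$, w.h.p. there are offsets $h(x)$ with the following properties.

1. No window $(x,h(x))$ is bad.
2. If $x,x'$ are consecutive in the itinerary, then $|h(x)-h(x')|\le\max(\delta(x),\delta(x'))$.
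3. In each row, $h(x+s)\ge h(x)-\lceil s^{1/3}\rceil\delta(x)$ for all $s\ge1$.

*Proof:* Consider walks on states $(x,h)$ that start at height $h=0$, at any site, and keep $h\ge0$. Four moves are allowed.

- A *climb* increases $h$ by $\delta(x)$. It is allowed only when the window $(x,h)$ is bad.
- A *descent* decreases $h$ by $\delta(x)$.
- A *step* goes to a site $x'$ that immediately precedes or follows $x$ in the itinerary. The new height is the largest multiple of $\delta(x')$ strictly below $h$.
- A *jump* goes to $x+s$ in the same row, where $s\ge1$, and decreases $h$ by $\lceil s^{1/3}\rceil\delta(x)$.

If the reachable heights are bounded, let $h(x)$ be the largest one at $x$. Maximality gives all three properties. Call a walk *minimal* if it uses the fewest climbs needed to reach its endpoint. It suffices to show that w.h.p. no minimal walk has $k_0=\lceil\log n\rceil$ or more climbs.

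By (3.11), w.h.p. there are no bad cells above level $i_0=\lceil\log\log n\rceil$. Assume this, and stop a minimal walk at its $k_0$th climb. Its total ascent is at most $(\log n)^C\delta_0$, and every move other than a climb loses at least $\delta_0$. So its number of moves and its total jump length are at most $(\log n)^C$.

The walk begins with a climb, and each level up to $i_0+1$ has at least $n^{1/3}$ rows. It therefore stays within two consecutive levels.

We claim that its climbs use distinct sets of cells. Suppose it climbs from $(x,h)$ and later from $(x',h')$, and the two windows coincide. The rows of all levels are joined in a chain by single links, so a walk that leaves a row can return only at the site where it left. Hence $x'=x+kA+s$, where $s\ge0$ and $|k|,s\le(\log n)^C$. Coincidence of the windows means

$$(M+1)(kA+s)+(h'-h)/\delta_i\equiv0\pmod{Q_i}.$$

At these levels, both $A$ and $Q_i'/A$ are at least $\ell^{-1}(\log n)^{-C}\ge n^{1/6}$. It follows that $k=0$ and $h'=h-(M+1)s\delta_i$.

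The state $(x',h'+\delta_i)$ can then be reached from $(x,h+\delta_i)$ by at most one jump and some descents. This saves a climb and contradicts minimality, which proves the claim.

Give each jump the cost $\lceil s^{1/3}\rceil$ and every other move the cost $1$. The units of two consecutive levels differ by a factor of $4$, so the stopped walk has total cost at most $5k_0$. At most $z^3+5$ moves of cost $z$ are possible from any state. There are thus at most $nC_1^{k_0}$ candidate walks, for an absolute constant $C_1$.

Among $k_0$ distinct windows, at least half belong to one level, and at least $k_0/(4M)$ of those are pairwise disjoint. By Poissonization and (3.11), the probability that some candidate with distinct windows is a valid walk is at most

$$O(n^{3/2})\,C_1^{k_0}\big(Me^{-\mu_0/41}\big)^{k_0/(4M)} .$$

This tends to zero for large $\mu_*$. ■

*Proposition III.5:* If $m\le n^{3/4}$, then w.h.p. $T_{n,m}\le Cn\ell$.

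*Proof:* Use the windows of Lemma III.4. By property 3, the windows of a row are disjoint and keep their cyclic order. We first bound how much of an interval they can cover.

Suppose that $k+1$ consecutive windows meet an interval of $s$ cells, unrolling the row if necessary. Then $k\le s$, and the gaps between these windows contain at least $k-\lceil k^{1/3}\rceil$ cells. The number of covered cells is therefore at most $M(k+1)$, and also at most $s-k+\lceil k^{1/3}\rceil$.

Average these two bounds with weights $1/(M+1)$ and $M/(M+1)$. Together with the trivial bound $s$, this shows that the number of covered cells is at most

$$\frac{Ms}{M+1}\Big(1+\min\{1/M,\,3s^{-2/3}\}\Big). \tag{3.12}$$

Level by level, take $t_i$ unused waypoints from every cell of every level-$i$ window. By (3.12), an earlier level $l$ takes at most $\mu_i\alpha_l(1+\beta_{i-l})$ waypoints from a level-$i$ cell. Also $t_i=\mu_i\alpha_i(1+\beta_0)$. By (3.8), the total demand on the cell is at most

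$$\mu_i\Big(1-\theta^{i+1}+2\theta^i\sum_k\theta^{-k}\beta_k\Big)\le\mu_i(1-\theta^{i+1}/2).$$

The cell is not bad, so the selection is possible. Assign the $Mt_i$ waypoints of each window to the visits of its site.

Within a row, $L_k$ varies by at most $\ell_i/R_i$. By property 2, consecutive waypoints therefore satisfy

$$r_k(\varphi_{k+1}-\varphi_k)=L_k+O(\delta_i+\ell_i/R_i),\qquad r_{k+1}-r_k=O(1/R_i).$$

By (3.9), these errors meet the requirements of Corollary II.4 for large $K$.

There remain $n'=\rho_{I+1}n$ waypoints. We serve them with the constant nominal length $\ell_{I+1}\in(\varepsilon/2,\varepsilon]$. Take a $G\times G$ grid, where $G$ is a large power of two depending only on $a,b$. For large $K$, it is coarser than the grid of level $I$.

W.h.p. each of its cells originally contains $n/G^2+O(\sqrt{n\log n})$ waypoints. By (3.12), the number already taken from it is at most

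$$\frac n{G^2}\sum_{l\le I}\alpha_l\big(1+3(G/Q_l)^{2/3}\big)\le\frac n{G^2}\Big(1-\rho_{I+1}+C\theta^I(G/Q_I)^{2/3}\Big).$$

By (3.9) and (3.10), for large $K$ every cell retains at least $(1-\frac1{2G^2})n'/G^2$ waypoints.

Continue the itinerary with one flat round in each of the $G$ rows, starting at the boundary where level $I$ ended. Divide the $n'$ marks among the rows as evenly as possible, so that each cell has at most $n'/G^2+2$ marks. The starting angle of each round is free, and we choose it to match the nominal length.

A nonempty set of $k<G^2$ cells, together with its neighbors, contains at least $k+1$ cells and hence at least $(k+\frac12)n'/G^2$ remaining waypoints. This exceeds its number of marks. By Hall's theorem, the marks can be matched to the remaining waypoints in the same or adjacent cells. The resulting errors are $O(1/G)$, which Corollary II.4 permits for large $G$.

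The corollary now applies to the entire sequence. The tour has length $O\big(\sum_in\theta^i2^i\ell\big)=O(n\ell)$, because $2\theta<1$. ■

## IV. Asymptotic Analysis

We begin with a lower bound that holds for every mesh.

*Lemma IV.1:* If $\Omega$ is bounded and has positive area, then w.h.p. $T_{n,m}\ge cn\ell$.

*Proof:* Suppose a tour has length at most $\gamma n\ell$, where $\gamma<1$. Put $k_q=\lceil L_q/(\gamma\ell)\rceil$. Then $\sum_qk_q\le2n$, which leaves at most $4^n$ possible sequences $(k_q)$.

Fix such a sequence and an order of the waypoints, and put $x=k_q\gamma\ell$. If $x\le1/3$, then (2.3) confines $p_{q+2}$ to the intersection of a disk of radius $2x^2$ and an annulus of thickness at most $4\eta(x)$. Both are determined by $p_q$ and $p_{q+1}$.

A circle meets that disk in an arc of length at most $4\pi x^2$. Given the earlier points, the probability that $p_{q+2}$ lies in the intersection is therefore at most

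$$Cx^2\eta(x)\le C'\gamma^4k_q^5/n .$$

For $x>1/3$, this bound exceeds $1$ if $C$ is large enough. Since $\prod_qk_q^5\le e^{10n}$, the probability that such a tour exists is at most

$$n!\,4^ne^{10n}(C'\gamma^4/n)^{n-2}.$$

This tends to zero for small $\gamma$. ■

On very fine meshes, the boundary forces an additional logarithm.

*Lemma IV.2:* If $\Omega$ is an annulus and $n^{6/5}\le m\le\infty$, then w.h.p. $T_{n,m}\ge cn^{4/5}(\log n)^{1/5}$.

*Proof:* Consider a tour of length $T$ whose mean leg length is $\bar L\le\gamma(\log n/n)^{1/5}$. By Lemma IV.1, we may assume $\bar L\ge c_1n^{-1/5}$.

By (2.2), the leg lengths differ by at most $(T/m)\max_qL_q=o(\max_qL_q)$. Hence they are all at most $2\bar L$. Applying (2.2) again, they differ by at most $4n\bar L^2/m=O(\bar L^3)$. Round $\bar L$ to a multiple $L$ of $1/n$. Then every chord has length $L+O(L^3)$, with constants independent of $\gamma$.

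Fix one of the at most $n$ possible values of $L$. Let $b$ be the outer radius, and consider a box

$$B=\{b-L^2\le r\le b,\ |\varphi-\varphi_0|\le L^3\}.$$

Suppose $p_q\in B$ with $1<q<n$, and let $\nu$ be the outward radial direction at $p_q$. Both neighbors of $p_q$ lie in $\Omega$, so $\langle d_q,\nu\rangle\le L^2$ and $\langle d_{q-1},\nu\rangle\ge-L^2$. By (2.3), $\langle d_q,\nu\rangle=O(L^2)$. The tangential component of $d_q$ is then $\pm L+O(L^3)$.

Thus $p_{q+1}$ lies in a deterministic set $S(B)$, consisting of two rectangles of size $O(L^3)\times O(L^2)$, which is disjoint from $B$. Call $B$ *isolated* if it contains a waypoint and $S(B)$ does not. A waypoint in an isolated box must be first or last, so three isolated boxes exclude the tour.

Take $\lfloor1/L\rfloor$ equally spaced values of $\varphi_0$. The sets $B\cup S(B)$ are then pairwise disjoint. In the Poisson model, the boxes are isolated independently. Since $nL^5\ge c$, each is isolated with probability at least $ce^{-CnL^5}\ge cn^{-1/20}$, for small $\gamma$.

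The expected number of isolated boxes is therefore at least $n^{1/8}$. The probability of fewer than three is at most $\exp(-n^{1/10})$. Poissonization and a union bound over $L$ complete the proof. ■

*Theorem IV.3:* Let the waypoints be independent and uniform in $\{a\le r\le b\}$, where $1<a<b$. With constants depending only on $a,b$, w.h.p.

$$T_{n,m}\asymp\begin{cases}m^{1/4}n^{3/4},&1\le m\le n^{1/5},\\ n^{4/5},&n^{1/5}\le m\le n^{3/4},\\ n^{4/5}(\log n)^{1/5},&n^{6/5}\le m\le\infty.\end{cases}$$

For $n^{3/4}<m<n^{6/5}$, w.h.p. $cn^{4/5}\le T_{n,m}\le Cn^{4/5}(\log n)^{1/5}$.

*Proof:* The upper bounds are Propositions III.3 and III.5. The lower bounds are Lemmas IV.1 and IV.2. ■

In the annulus, the vehicle can circulate without leaving the waypoints. A corner prevents this.

*Theorem IV.4:* Let the waypoints be independent and uniform in a convex polygon $\Omega$. There is $m_0=m_0(\Omega)$ such that, for $m_0\le m\le\infty$, w.h.p. $T_{n,m}\asymp n$.

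*Proof:* For the upper bound, give every waypoint the same heading. Join consecutive waypoints by curves of curvature at most $1/2$ and length at most a constant $\Lambda_0(\Omega)$. Append to each leg a full circle of radius at least $2$, chosen to make the leg length exactly $\Lambda_0+4\pi$. This is an $\infty$-tour, and Lemma II.2 applies for large finite $m$.

For the lower bound, fix a small $\gamma\le1/8$. W.h.p. at least $c_1n$ waypoints lie within $\gamma^2$ of a given vertex, where $c_1=c_1(\gamma,\Omega)>0$. The expected number of pairs of waypoints within distance $n^{-3/4}$ is $O(\sqrt n)$, so w.h.p. there are only $o(n)$ such pairs.

Take any tour, and put $y_q=1/L_q$. A *run* is a maximal sequence of consecutive legs of length at most $1/3$. By (2.2),

$$|y_{q+1}-y_q|\le2/m_0\qquad\text{whenever }L_q\le1/3. \tag{4.13}$$

Discard the indices with $y_q>n^{3/4}$ and the last $\lceil m_0n^{3/4}\rceil$ indices. Also discard every index whose position in its run is at most $1/m_0$ times the number of legs in that run. This removes at most $n/m_0+o(n)$ indices.

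Suppose a remaining index $q$ has $L_q\le\gamma$, and put $k=\lceil\gamma y_q\rceil\le y_q/4$. By (4.13), the next $\lfloor m_0y_q/4\rfloor$ legs have length at most $2L_q$ and belong to the run of $q$. That run has more than $m_0y_q/4$ legs, so it also contains the $k$ legs before $q$. By (4.13), these too have length at most $2L_q$.

Summing (2.3) now gives

$$p_{q\pm k}=p_q\pm kd_q+O(\gamma^2),\qquad |kd_q|\ge\gamma/2 .$$

Place the vertex at the origin. There are a unit vector $\nu$ and $c_2>0$ such that $\langle x,\nu\rangle\ge c_2|x|$ on $\Omega$. If $|p_q|\le\gamma^2$, then

$$c_2\big(\gamma-O(\gamma^2)\big)\le c_2|p_{q+k}-p_{q-k}|\le\langle p_{q+k}+p_{q-k},\nu\rangle=O(\gamma^2),$$

which is impossible for small $\gamma$.

Hence every remaining waypoint near the vertex begins a leg longer than $\gamma$. With $m_0\ge4/c_1$, the tour has length at least $\gamma c_1n/2$. ■

*Remark 1:* The loss can be removed without leaving the class of QCQPs. Replace (2.1) by

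$$\left|\frac{e_{h+1}}{|e_{h+1}|}-\frac{e_h}{|e_h|}\right|\le\frac{|e_h|+|e_{h+1}|}2. \tag{4.14}$$

Inside a leg this is identical to (2.1), so only the constraints at the waypoints change. It becomes quadratic when the unit directions are introduced as variables.

For any fixed turning radius, uniform points in a rectangle admit a Dubins tour of length $O(n^{2/3})$ w.h.p. [5, Theorem 2.4]. The same holds in $\Omega$, because $Cn$ uniform points in an enclosing rectangle w.h.p. include $n$ points of $\Omega$.

Take such a tour with turning radius $2$. Replace each leg by a shortest path with the same turning radius and end configurations, so that the leg lengths are bounded by a constant. For $m$ above a constant, inscribe $m$ equal chords in each leg as in Lemma II.2. The direction of a chord $e$ then differs from the tangent at either of its ends by at most $|e|/2$, which gives (4.14). The modified program therefore has value $O(n^{2/3})$ w.h.p., in both the annulus and the polygon.

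## V. Conclusion

Combining a separate time step on each leg with an unweighted second-difference bound adds a scheduling constraint to the unicycle traveling salesman problem. For uniform waypoints in an annulus whose inner radius exceeds the turning radius, this constraint raises the growth exponent from $2/3$ to $3/4$ on a fixed mesh, and to $4/5$ under refinement. In a convex polygon, it makes the optimal value linear on all sufficiently fine meshes.

These are asymptotic statements about the feasible set. The lower bounds apply whichever solver is used, but they do not quantify the loss on the small instances tested in [1]. It remains open where the logarithmic factor first appears between $m=n^{3/4}$ and $m=n^{6/5}$, and which other regions admit equal-leg tours of sublinear length.
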